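# Lower Bounds for L¹ Approximation of Convex Sets in Terms of Pseudo-Dimension: The Exact Loss Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset L^1([0,1]^s)$ be convex and compact, and let $\kappa(K,m)$ be the supremum of the $\delta$ for which $K$ contains $2^m$ functions with mutual distances in $[\delta,4\delta]$. For $m\ge1000d$, we prove that every class of pseudo-dimension at most $d$ approximates $K$ with error at least $\kappa(K,m)/(40p)$, where $p=1+\log^*m-\log^*(m/d)$. For all such $m$ and $d$ we construct a polytope and a class attaining this bound up to an absolute factor. On convex compact sets, $\kappa$ dominates the oscillation bound of Montaña and Borges, up to a constant and a logarithmic change of index, and it can be far larger. For one hidden layer of $n$ logistic neurons with unrestricted weights, the error is at least $\kappa(K,m)/120$ once $m\ge Cn^4s^2\log(2ns)$. No such bound holds without convexity or, for $s\ge2$, with $m=o(n\log n)$.

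**Key words:** Approximation Theory, Sigmoidal Networks, Pseudo-Dimension, Metric Entropy

## 1 Introduction

Networks with one hidden layer of sigmoidal units can approximate any continuous function on a cube ([1]). How many units they need is well understood for smoothness classes, where the upper bounds of Mhaskar ([2]) and the lower bounds of Maiorov and Meir ([3]) differ by a logarithmic factor.

Montaña and Borges ([4]) considered lower bounds for an arbitrary compact set $K\subset L^1([0,1]^s)$. Their method, which goes back to Warren ([5]), counts the sign sequences that a network can produce. Their main theorem bounds the error from below by $m\,j(K,m)/p$. Here $j$ measures the oscillations of $K$, $p$ is a constant, and $m$ must exceed a threshold depending on the size of the network. This raises two questions: which invariant of $K$ is the best one for such a bound, and how small can $m$ and $p$ be?

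The other general results known to us assume some form of boundedness. Maiorov and Ratsaby ([6]) studied approximation of Sobolev balls by arbitrary classes of pseudo-dimension $d$, the parameter that governs the number of sign sequences. The closest earlier result is due to Achour, Foucault, Gerchinovitz and Malgouyres ([7]). If the functions of $K$ take values in $[a,b]$ and are approximated within a small $\epsilon$, they bound the logarithm of the $3\epsilon$-packing number of $K$ by $Cd\log^2(2d(b-a)/\epsilon)$. Related packing arguments are used in [8]. Petrova and Wojtaszczyk ([9]) treat every compact set, but need a bound on the weights.

We assume instead that $K$ is convex, and impose no bound on the values of its functions or on the weights. Our invariant is a local packing radius, of the kind used in statistics by Le Cam ([10]). Up to a constant and a logarithm in the index, no lower bound that uses only the pseudo-dimension can be larger. For this invariant we determine the trade-off between $m\ge1000d$ and $p$ up to an absolute factor:
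$$p\asymp 1+\log^*m-\log^*(m/d).$$
Thus a constant $p$ is impossible when $m$ is proportional to $d$. It becomes possible when $m$ is of order $d\log\log\cdots\log d$, for any fixed number of logarithms.

The lower bound combines Haussler's packing theorem ([11]) with row and column pooling, an idea from group testing ([12]). Our results concern general convex sets and do not remove the logarithmic gap for smoothness classes.

Section 2 states the results. Section 3 contains the counting argument, and Section 4 derives the lower bounds. Section 5 constructs the examples.

## 2 Main Results

We write $\|\cdot\|$ for the norm of $L^1=L^1([0,1]^s)$, $\log$ for the logarithm to base 2, and $C$ for absolute constants. The iterated logarithm $\log^*x$ is the number of times $\log$ must be applied to $x$ to obtain a number at most 1.

Let $\mathcal F$ be a class of everywhere defined integrable functions. Its *pseudo-dimension* is the largest $P$ for which there are points $x_1,\dots,x_P$ and numbers $h_1,\dots,h_P$ such that the pattern $(\mathbf 1\{g(x_i)>h_i\})_{i\le P}$ takes all $2^P$ values as $g$ runs over $\mathcal F$. Put
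$$\varepsilon(K,\mathcal F)=\sup_{f\in K}\ \inf_{g\in\mathcal F}\|f-g\|.$$
We write $\varepsilon_{n,s}(K)$ for this error when $\mathcal F$ consists of all networks
$$x\mapsto\sum_{k=1}^n a_k\,\sigma(w_k\cdot x+b_k),\qquad \sigma(y)=\frac1{1+e^{-y}},\quad a_k,b_k\in\mathbb R,\ w_k\in\mathbb R^s .$$

**Definition 1.** The *oscillation invariant* $j(K,m)$ is the supremum of the $\eta\ge0$ for which there are linear functionals $T_1,\dots,T_m$ such that:

1. $\sum_i|T_if|\le\|f\|$ for all $f\in L^1$;
2. for each $\omega\in\{-1,1\}^m$, some $f\in K$ has $\omega_iT_if\ge\eta$ for all $i$.

In [4] this invariant is defined with point evaluations and then applied with integrals over cubes. Point evaluations are not defined on $L^1$, so we use the form that the application requires.

**Definition 2.** The *local packing radius* $\kappa(K,m)$ is the supremum of the $\delta>0$ for which $K$ contains $2^m$ functions with mutual distances in $[\delta,4\delta]$. It is $0$ if there is no such $\delta$.

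**Theorem 1.** *Let $d\ge1$ and $m\ge1000d$ be integers, and put*
$$p(m,d)=1+\log^*m-\log^*(m/d).$$

*(a) For every convex compact $K\subset L^1$ and every class $\mathcal F$ of pseudo-dimension at most $d$,*
$$\varepsilon(K,\mathcal F)\ge\frac{\kappa(K,m)}{40\,p(m,d)}.$$

*(b) There are a convex polytope $K\subset L^1$ and a class $\mathcal F$ of pseudo-dimension at most $d$ such that*
$$\kappa(K,m)\ge1\qquad\text{and}\qquad\varepsilon(K,\mathcal F)\le\frac{12}{p(m,d)}.$$

*Remark 1.* For $m=1000d$, the loss $p(m,d)$ has order $1+\log^*d$. Since $m\le\max(d,m/d)^2$, we also have $\log^*m\le1+\max(\log^*d,\log^*(m/d))$. Hence $p(m,d)\le k+2$ whenever $m/d$ is at least the $k$-fold logarithm of $d$.

The second theorem shows that $\kappa$ is nearly the best invariant for each individual convex set.

**Theorem 2.** *Let $K\subset L^1$ be convex and compact, and let $m\ge1$ and $m'\ge200m\log(2m)$ be integers.*

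*(a) For every $\delta>\kappa(K,m)$, some class $\mathcal F$ of pseudo-dimension at most $m'$ has $\varepsilon(K,\mathcal F)\le2\delta$.*

*(b) $m'j(K,m')\le8\,\kappa(K,m)$.*

For networks we obtain the following.

**Corollary 1.** *For every convex compact $K\subset L^1([0,1]^s)$ and every $n\ge1$,*
$$\varepsilon_{n,s}(K)\ge\frac{\kappa(K,m)}{120}\qquad\text{if } m\ge Cn^4s^2\log(2ns),\tag{1}$$
$$\varepsilon_{n,s}(K)\ge\frac{m\,j(K,m)}{960}\qquad\text{if } m\ge Cn^4s^2\log^2(2ns).\tag{2}$$

Inequality (2) is the main theorem of [4], read with Definition 1, for convex sets. The next statement shows that convexity cannot be dropped, that (1) can be far stronger than (2), and that the threshold in (1) cannot be linear in $n$ when $s\ge2$.

**Proposition 1.**

*(a) For every $m$ there is a finite set $K$ with $m\,j(K,m)\ge1$, $\kappa(K,m)\ge1$ and $\varepsilon_{2,s}(K)=0$.*

*(b) For every non-increasing sequence $\gamma_m\to0$ in $(0,1]$ there is a convex compact $K$ such that, for all $m$,*
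$$\kappa(K,m)\ge\gamma_m/3\qquad\text{and}\qquad m\,j(K,m)\le C\sqrt{\log(2m)/m}.$$

*(c) If $s\ge2$ and $2\le n\le m\le n\log n$, there is a convex polytope $K$ with*
$$\kappa(K,m)\ge\frac1{64}\qquad\text{and}\qquad\varepsilon_{n,s}(K)\le6\Big(\frac m{n\log n}\Big)^{1/4}.$$

*Remark 2.* The extremal class in Theorem 1(b) is built from finite geometries, not from networks. For logistic networks with fixed $s\ge2$, we locate the best threshold in (1) only between the orders $n\log n$ and $n^4\log n$. We also do not know whether the iterated logarithm is needed when $\kappa(K,m)$ is replaced by $m\,j(K,m)$.

## 3 Partitions of a class of finite pseudo-dimension

We use three standard facts (see [15]).

- A class of pseudo-dimension at most $d$ has at most $(eP/d)^d$ patterns on $P\ge d$ pairs $(x_i,h_i)$. This is the Sauer–Shelah lemma.
- The same bound holds for the positivity patterns of $P$ affine functions on a space of dimension at most $d$.
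- Replacing each $g$ by $x\mapsto\Psi(x,g(x))$, with $\Psi$ non-decreasing in its second argument, does not increase the pseudo-dimension.

**Theorem 3.** ([11]) *Let $\nu$ be a probability measure and $0<\theta\le1$. In a class of measurable $[0,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$, every subset that is $\theta$-separated in $L^1(\nu)$ has at most $e(d+1)(2e/\theta)^d\le(30/\theta)^d$ elements.*

This theorem is wasteful for functions with tall, narrow peaks. However, the tall peaks of independently chosen functions rarely overlap. We can therefore read the peaks of $q^2$ functions from just $2q$ averages, and by convexity these averages belong to $K$. The following lemma makes this precise at a single point.

A *line* of a $q\times q$ real array $t$ is one of its $q$ rows or $q$ columns, and $S_\ell t$ is the sum over the line $\ell$. Let $t^*\ge t^{**}$ be the two largest absolute values of the entries, counted with multiplicity, with $t^{**}=0$ if $q=1$. For $a\ge0$ put
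$$\Delta_a(t)=t^{**}\,\mathbf 1\{q\,t^*>a\}.$$

**Lemma 1.** *Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz and vanish on $[-a,a]$. For any $q\times q$ arrays $t,t'$,*
$$\sum_k|\psi(t_k)-\psi(t'_k)|\le\sum_\ell|\psi(S_\ell t)-\psi(S_\ell t')|+3q^2\big(\Delta_a(t)+\Delta_a(t')\big).$$

*Proof.* Choose a position $k_0$ with $|t_{k_0}|=t^*$. Let $v$ be the array equal to $\psi(t_{k_0})$ there and to $0$ elsewhere. For every position $k$ and line $\ell$,
$$|\psi(t_k)-v_k|\le\Delta_a(t),\qquad|\psi(S_\ell t)-S_\ell v|\le q\,\Delta_a(t).$$
Indeed, all the terms vanish if $qt^*\le a$, and otherwise both bounds follow from the Lipschitz condition.

Define $v'$ from $t'$ in the same way. The array $v-v'$ has at most two non-zero entries, and two distinct entries lie in different rows or in different columns. Hence $\sum_k|v_k-v'_k|\le\sum_\ell|S_\ell(v-v')|$. The triangle inequality over the $q^2$ positions and $2q$ lines gives the claim. ∎

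### 3.1 Counting separated functions in a convex set

**Proposition 2.** *Let $1=q_0<q_1<\dots<q_J$ be integers with $J\ge1$ and $\sum_{i\ge1}1/q_i\le10^{-3}$. Suppose that the convex set $K$ contains functions $f_1,\dots,f_N$ with mutual distances in $[\delta,4\delta]$, where $2\le N\le q_J$. If $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$, and $\varepsilon(K,\mathcal F)<\delta/(10J)$, then*
$$\log N\le37\,d\sum_{i=0}^{J-1}\frac{\log q_{i+1}}{q_i}.$$

*Proof.* Translate and rescale $K$ and $\mathcal F$ so that $f_1=0$ and $\delta=1$. Put $w=\frac1N\sum_k|f_k|$. Then $0<\|w\|\le4$ and $|f_k|\le Nw$.

*Step 1: levels.* Let $a_0=0$ and $a_i=q_i^6$ for $i\ge1$. Write $[y]_a$ for the point of $[-a,a]$ nearest to $y$. For $0\le i<J$ define
$$\psi_i(f)(x)=[f(x)]_{a_{i+1}w(x)}-[f(x)]_{a_iw(x)} .$$
As a function of $f(x)$, this is non-decreasing, 1-Lipschitz, bounded in absolute value by $a_{i+1}w(x)$, and zero when $|f(x)|\le a_iw(x)$. Since $a_J\ge N$,
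$$f_k=\sum_{i<J}\psi_i(f_k).\tag{3}$$

*Step 2: a partition of $\mathcal F$ for each level.* On $\{w>0\}$, the functions
$$\frac12+\frac{\psi_i(q_ig)}{2a_{i+1}w},\qquad g\in\mathcal F,$$
take values in $[0,1]$ and form a class of pseudo-dimension at most $d$. Apply Theorem 3 with $d\nu=w\,dx/\|w\|$ and $\theta=q_{i+1}^{-8}$. A maximal separated subset splits $\mathcal F$ into at most $(30q_{i+1}^8)^d\le q_{i+1}^{9d}$ parts. If $g,g'$ lie in the same part, then
$$\|\psi_i(q_ig)-\psi_i(q_ig')\|\le4\theta a_{i+1}\|w\|\le1/q_{i+1}.\tag{4}$$

*Step 3: records.* Let $M$ be a common multiple of the numbers $q_i^2$. For each level $i<J$, arrange the indices $1,\dots,M$ in $M/q_i^2$ arrays of size $q_i\times q_i$. This level has $2M/q_i$ lines.

Take a sequence $u\in\{f_1,\dots,f_N\}^M$. For each line $\ell$ of level $i$, convexity gives $S_\ell u/q_i\in K$. Choose $g\in\mathcal F$ with $\|S_\ell u-q_ig\|\le q_i/(10J)$, and note which part of the $i$-th partition contains $g$. Call the list of these parts, over all lines and levels, the *record* of $u$. There are at most $2^{MR}$ records, where
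$$R=18d\sum_{i<J}\frac{\log q_{i+1}}{q_i}.$$

If $u$ and $u'$ have the same record, then (4) gives, for each line of level $i$,
$$\|\psi_i(S_\ell u)-\psi_i(S_\ell u')\|\le\frac{q_i}{5J}+\frac1{q_{i+1}}.$$
Apply Lemma 1 at each point $x$ to each array. Integrating, summing and using (3), we obtain
$$\frac1M\sum_{k=1}^M\|u_k-u'_k\|\le0.402+D(u)+D(u'),\tag{5}$$
where
$$D(u)=\frac3M\sum_{i<J}q_i^2\sum_{A}\int\Delta_{a_iw(x)}\big(u_A(x)\big)\,dx .$$
Here $A$ runs over the arrays of level $i$, and $u_A(x)=(u_k(x))_{k\in A}$.

*Step 4: overlaps are rare.* Choose $u$ uniformly at random, so that its entries are independent and $\mathbb E|u_k(x)|=w(x)$. Level $0$ and the points where $w=0$ contribute nothing to $D$. For $i\ge1$ and $w(x)>0$, Markov's inequality gives
$$\mathbb E\,\Delta_{a_iw(x)}(u_A(x))\le\sum_{k\ne k'\in A}\mathbb E|u_k(x)|\;\mathbb P\big(q_i|u_{k'}(x)|>a_iw(x)\big)\le q_i^4\,w(x)\frac{q_i}{a_i}=\frac{w(x)}{q_i}.$$
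Hence $\mathbb ED\le12\sum_{i\ge1}1/q_i\le0.012$, and at least half of all sequences have $D\le0.024$.

*Step 5: counting.* For two such sequences with the same record, the right side of (5) is at most $0.45$. The $f_k$ are 1-separated, so the sequences differ in at most $M/2$ places. Each record therefore belongs to at most $2^MN^{M/2}$ such sequences, and
$$\tfrac12N^M\le2^{MR}\,2^M N^{M/2}.$$
Thus $\log N\le2R+4$. The claim follows because $d\log q_1>4$. ∎

## 4 Lower bounds for $\varepsilon(K,\mathcal F)$

*Proof of Theorem 1(a).* Put $y_1=\lfloor m/(100d)\rfloor\ge10$ and $y_{i+1}=2^{y_i}$. Let $q_0=1$ and $q_i=4^{y_i}=y_{i+1}^2$ for $i\ge1$. Let $J\ge2$ be the first index with $y_J\ge m$. Then $q_J\ge2^m$, $\sum_{i\ge1}1/q_i\le10^{-3}$, and
$$37d\sum_{i<J}\frac{\log q_{i+1}}{q_i}\le37d\Big(2y_1+\sum_{i\ge1}\frac2{y_{i+1}}\Big)\le37d(2y_1+1)<m .$$
Proposition 2 with $N=2^m$ therefore forces $\varepsilon(K,\mathcal F)\ge\kappa(K,m)/(10J)$.

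From $y_{J-1}<m$ we get $\log^*y_1+J-2\le\log^*m$. From $m/d\le100(y_1+1)\le y_3$ we get $\log^*(m/d)\le\log^*y_1+2$. Hence $J\le p(m,d)+3\le4p(m,d)$. ∎

Theorem 2 needs two geometric lemmas. All balls are closed.

**Lemma 2.** *(a) If $\delta>\kappa(K,m)$ and $h\ge0$ is an integer, any subset of $K$ lying in a ball of radius $2^h\delta$ is covered by $2^{hm}$ balls of radius $\delta$.*

*(b) If $K$ contains a ball of radius $2\delta$ of an $m$-dimensional affine subspace, then $\kappa(K,m)\ge\delta$.*

*Proof.* (a) Let $\delta'\ge\delta$, and take a subset of $K$ lying in a ball of radius $2\delta'$. A maximal $\delta'$-separated family in it has mutual distances in $[\delta',4\delta']$, so it has fewer than $2^m$ members. The balls of radius $\delta'$ around them cover the subset. Apply this $h$ times.

(b) By comparison of volumes, a maximal $\delta$-separated family in the ball has at least $2^m$ members. ∎

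The next proof uses a maximal determinant, a classical device for comparing widths (cf. [13]).

**Lemma 3.** *Let $K$ be convex and compact, and let $\delta>\kappa(K,m)$. There are a subspace $E$ with $\dim E<m$ and a set $Z$ with $\log|Z|\le3m\log(2m)$ such that every $f\in K$ is within $2\delta$ of $Z+E$.*

*Proof.* Put $\rho=4m^2\delta$. Maximize
$$\rho^{-k}\,\big|\det(\phi_i(v_l))_{i,l\le k}\big|$$
over $0\le k\le m$, vectors $v_l\in K-K$ and functionals $\phi_i$ of norm at most 1. The value for $k=0$ is 1. The maximum exists by compactness of $K-K$ and weak* compactness of the dual ball.

Let $E$ be the span of the maximizing $v_l$. Each $f\in L^1$ has a unique decomposition
$$f=\sum_lc_l(f)v_l+Uf,\qquad\phi_i(Uf)=0\ \text{ for all } i,$$
with $c_l$ and $U$ linear. Write $v_l=z_l'-z_l$ with $z_l,z_l'\in K$. Let $z$ be the mean of the $z_l$, or any point of $K$ if $k=0$. By convexity,
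$$z+\sum_lt_lv_l\in K\qquad\text{whenever all } t_l\in[0,1/k].\tag{6}$$

Suppose that $k=m$. Comparing the determinant with its minors of order $m-1$ shows that the inverse matrix has entries of size at most $1/\rho$. Hence $|c_l(f)|\le m\|f\|/\rho$. The set in (6) then contains an $m$-dimensional ball of radius $\rho/(2m^2)=2\delta$, contrary to Lemma 2(b). So $k<m$.

Let $v\in K-K$. Cramer's rule and maximality give $|c_l(v)|\le1$. Adding $v$ and a further functional $\phi$ multiplies the determinant by $\phi(Uv)$, so maximality also gives $\|Uv\|\le\rho$.

We can therefore split $K$ into at most $m^m$ pieces, on each of which every $c_l$ stays in an interval $[\beta_l-1/k,\beta_l]$. For $f$ in such a piece, (6) shows that
$$\frac12Uf+\frac12\Big(z+\sum_l\beta_lv_l\Big)=\frac12f+\frac12\Big(z+\sum_l(\beta_l-c_l(f))v_l\Big)\in K .$$
These points form a subset of $K$ of diameter at most $\rho/2=2m^2\delta$. By Lemma 2(a), it is covered by $2^{m\lceil\log(2m^2)\rceil}$ balls of radius $\delta$. Consequently $UK$ is covered by at most $m^m(4m^2)^m\le(2m)^{3m}$ balls of radius $2\delta$. Let $Z$ be the set of their centres. ∎

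*Proof of Theorem 2.* Fix $\delta>\kappa(K,m)$, take $\mathcal F=Z+E$ from Lemma 3, and put $h=\lceil3m\log(2m)\rceil$, so that $m'\ge50h$. Any $m'$ affine functionals have at most
$$2^h(em'/h)^h<e^{m'/8}$$
positivity patterns on $\mathcal F$. Fixing representatives and applying this to the functionals $g\mapsto g(x_i)-h_i$ proves (a).

For (b) we use the argument of [5, 4]. Let $T_1,\dots,T_{m'}$ and $\eta$ be as in Definition 1. By Hoeffding's inequality, a Hamming ball of radius $m'/4$ contains at most a fraction $e^{-m'/8}$ of $\{-1,1\}^{m'}$. So some $\omega$ differs in more than $m'/4$ places from the sign pattern of $(T_ig)_i$ for every $g\in\mathcal F$, with zero counted as negative. The function $f\in K$ associated with $\omega$ satisfies
$$\|f-g\|\ge\sum_i|T_if-T_ig|\ge m'\eta/4\qquad\text{for all } g\in\mathcal F.$$
Thus $m'\eta\le8\delta$. Now let $\delta$ decrease to $\kappa(K,m)$. ∎

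*Proof of Corollary 1.* Karpinski and Macintyre ([14], see also [15]) proved that logistic networks with $W$ parameters and $k$ units have pseudo-dimension $O(W^2k^2)$. Here this gives $d\le Cn^4s^2$. For $m\ge1000d\log(2d)$, Remark 1 gives $p(m,d)\le3$, and Theorem 1(a) yields (1). Inequality (2) follows from (1) and Theorem 2(b). ∎

## 5 Examples in the $L^1$ norm

### 5.1 The iterated logarithm is necessary

We place $2^m$ separated functions on each of several disjoint regions. On a given region, the largest weights of a convex combination can be reproduced cheaply, and the smallest ones cancel out. Only an intermediate range causes an error, and these ranges are disjoint for different regions.

*Proof of Theorem 1(b).* Define
$$t_1=\lceil m/d\rceil,\qquad b_l=t_l^4,\qquad Q_l=2^{b_l},\qquad t_{l+1}=Q_l^3 ,$$
and let $L$ be the number of indices $l$ with $b_l\le m$. We have $b_1\le2^{m/d}$ and $b_{l+1}=2^{12b_l}\le2^{2^{b_l}}$. Since $m<b_{L+1}$, it follows that
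$$p(m,d)\le2L+2.\tag{7}$$
If $L=0$, take $\mathcal F=\{0\}$ and let $K$ be the convex hull of $2^m$ disjointly supported functions of norm $1/2$. From now on $L\ge1$.

*The polytope.* For $l\le L$, let $V_l$ be a vector space over the field with $Q_l$ elements, of dimension
$$r_l=\lceil m/b_l\rceil+1\le3m/b_l.$$
It has at least $Q_l^{r_l-1}\ge2^m$ hyperplanes through the origin. Choose distinct ones $H_{l,1},\dots,H_{l,2^m}$ and put
$$\chi_{l,i}=Q_l\mathbf 1_{H_{l,i}}-1 .$$
Two distinct hyperplanes meet in codimension 2. So, for the uniform probability on $V_l$, the $\chi_{l,i}$ are orthogonal and satisfy
$$\|\chi_{l,i}\|_2^2\le Q_l,\qquad\|\chi_{l,i}\|_1\le2,\qquad\|\chi_{l,i}-\chi_{l,i'}\|_1=2(1-1/Q_l)\quad(i\ne i').$$

Divide $[0,1]^s$ into $L$ regions of equal measure. Divide the $l$-th region into cells of equal measure, indexed by $V_l$. Let $f_i$ equal $\chi_{l,i}$ on the $l$-th region, for every $l$, and let $K$ be the convex hull of the $f_i$. Their mutual distances lie in $[1,2]$, so $\kappa(K,m)\ge1$.

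*The class.* Let $\mathcal F$ consist of the functions which, for every $l$, equal a linear combination of at most $t_l$ of the $\chi_{l,i}$ on the $l$-th region.

We bound the pseudo-dimension on one region, writing $t=t_l$ and $r=r_l$. A set of vectors shattered by hyperplanes through the origin is linearly independent. Hence hyperplanes have at most $(eP/r)^r$ traces on $P\ge r$ points. For fixed traces of $t$ hyperplanes, the coefficients produce at most $(eP/t)^t$ patterns when $P\ge t$. If all patterns occur on $P=ytr$ points, with $y\ge1$, then
$$2^P\le(eP/r)^{tr}(eP/t)^t,\qquad\text{so}\qquad2^y\le eyt\,(eyr)^{1/r}\le2e^2y^2t .$$
This fails for $y=20t$. The pseudo-dimension of $\mathcal F$ is at most the sum of the pseudo-dimensions on the regions, and so it is at most
$$\sum_{l\le L}20t_l^2r_l\le60m\sum_lt_l^{-2}\le\frac{120m}{t_1^2}\le d .$$

*The error.* Let $f=\sum_ic_if_i\in K$. Relabel so that $c_1\ge c_2\ge\dots\ge0$, which gives $c_i\le1/i$. Define $g\in\mathcal F$ by keeping the first $t_l$ terms on the $l$-th region. By orthogonality, the terms with $i>t_{l+1}$ have a sum whose $L^2(V_l)$ norm is at most $(Q_l/t_{l+1})^{1/2}=1/Q_l$. Therefore
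$$\|f-g\|\le\frac1L\sum_{l\le L}\Big(2\sum_{t_l<i\le t_{l+1}}c_i+\frac1{Q_l}\Big)\le\frac3L .$$
By (7), this is at most $12/p(m,d)$. ∎

### 5.2 Limits of the bounds for networks

The indicator of a half-space is an $L^1$ limit of single logistic neurons, so we may use such indicators as neurons.

*Proof of Proposition 1(a).* Divide the cube into $2^m$ equal parallel slabs $A_\omega$, indexed by $\omega\in\{-1,1\}^m$, and let $K=\{2^m\mathbf 1_{A_\omega}\}$. Each element is a limit of networks with two neurons, and the mutual distances equal 2. The functionals
$$T_if=\frac1m\sum_\omega\omega_i\int_{A_\omega}f$$
show that $j(K,m)\ge1/m$. ∎

*Remark 3.* Corollary 1 is special to $L^1$. For $1<r<\infty$, normalize these indicators in $L^r$ and take their convex hull. Keeping the $t$ largest weights uses $2t$ neurons and leaves an $L^r$ error of at most $t^{-1+1/r}$, however large $m$ is.

*Proof of Proposition 1(b).* Let $r_1,r_2,\dots$ be the Rademacher functions of the first coordinate, and put
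$$K=\Big\{\sum_ic_i\gamma_ir_i:\ \sum_ic_i^2\le1\Big\}.$$
This set is convex, and it is compact because $\gamma_i\to0$. On the span of the $r_i$, Khintchine's inequalities give $\|f\|_2\le\sqrt2\|f\|$ and $\|f\|_q\le\sqrt q\,\|f\|_2$ for $q\ge2$. So $K$ contains an $m$-dimensional $L^1$ ball of radius $\gamma_m/\sqrt2$, and Lemma 2(b) gives $\kappa(K,m)\ge\gamma_m/3$.

Let $T_i$ and $\eta$ be as in Definition 1. Then $T_if=\int f\phi_i$ with $\sum_i|\phi_i|\le1$ almost everywhere. The set $I$ of indices with $\|\phi_i\|\le2/m$ has at least $m/2$ elements. Let $\Pi$ be the orthogonal projection onto the closed span of the $r_i$. For $i\in I$, Hölder's inequality with $q=2\log(2m)$ gives
$$\|\Pi\phi_i\|_2\le\sqrt q\,(2/m)^{1-1/q}\le C\sqrt{\log(2m)}/m .$$
Since $K$ lies in the $L^2$ unit ball of that span, $m\eta/2\le\|\sum_{i\in I}\omega_i\Pi\phi_i\|_2$ for every choice of signs. Averaging the squares over the signs gives $(m\eta)^2\le C\log(2m)/m$. ∎

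*Proof of Proposition 1(c).* Put $\gamma=m/(n\log n)$. If $\gamma>48^{-2}$, use the convex hull of $2^m$ disjointly supported functions of norm $1/2$.

Otherwise $1/\log n\le\gamma\le48^{-2}$. Choose a prime $N\in[\sqrt\gamma\,n,2\sqrt\gamma\,n]$ and put $r=\lceil12\gamma n\rceil$. Then
$$r\ge3,\qquad r/N\le24\sqrt\gamma\le\tfrac12,\qquad N^r\ge n^{r/2}\ge2^{6m}.$$

Let $h$ be the $N$-periodic function equal to $1$ on $[0,\frac12)$, to $-1$ on $[\frac12,1)$, and to $0$ on $[1,N)$. For $a,b\in\{0,\dots,N-1\}$ put
$$\phi_{a,b}(x)=h(Nx_2+ax_1-b).$$
On the cube, this is a combination of six indicators of half-spaces, and $\|\phi_{a,b}\|_2^2=1/N$.

These functions are orthogonal. For equal $a$, their supports are disjoint. For $a\ne a'$, the inner product is
$$\frac1N\int_0^1G\big((a-a')x_1-b+b'\big)\,dx_1,\qquad G(y)=\int_0^Nh(z)h(z+y)\,dz .$$
The function $G$ is even and $N$-periodic, has mean zero, and vanishes at distance at least 1 from $N\mathbb Z$. Its integral between any two integers is therefore zero.

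For each polynomial $\omega$ of degree at most $r$ over $\mathbb Z/N\mathbb Z$, put $f_\omega=\sum_a\phi_{a,\omega(a)}$. Let $K$ be the convex hull of these functions. Distinct polynomials agree at no more than $r$ points, so
$$\|f_\omega\|_2=1,\qquad0\le\langle f_\omega,f_{\omega'}\rangle\le r/N\quad(\omega\ne\omega').$$
In a convex combination, keep the $t=\lfloor n/(6N)\rfloor$ largest weights. This uses at most $n$ neurons. The squared $L^2$ norm of the remainder is at most $1/(t+1)+r/N\le36\sqrt\gamma$. Hence $\varepsilon_{n,s}(K)\le6\gamma^{1/4}$.

It remains to bound $\kappa$. For each $x$ and $a$, exactly one $b$ has $\phi_{a,b}(x)\ne0$. For a uniformly random $\omega$, the value $|f_\omega(x)|$ is thus at most a sum of $N$ four-wise independent indicators of mean $1/N$. Such a sum has fourth moment at most 15. So at least $N^{r+1}/2>2^{6m}$ polynomials satisfy $\|f_\omega\|_4^4\le30$.

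The difference $u$ of two of these functions has $\|u\|_2\ge1$, and Hölder's inequality gives
$$\|u\|\ge\frac{\|u\|_2^3}{\|u\|_4^2}\ge\frac1{4\sqrt{30}}>\frac1{32}.$$
So $K$ cannot be covered by $2^{6m}$ balls of radius $1/64$. As $K$ lies in the unit ball, Lemma 2(a) gives $\kappa(K,m)\ge1/64$. ∎
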